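\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fk}{\mathfrak{k}}

\title{Invariant Extensions of Preorders:\\ A Characterization for Arbitrary Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
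Call a monoid \emph{extensible} if, in each of its actions, every acyclic invariant relation extends to an invariant weak order. Caradonna and Chambers showed that commutative monoids are extensible. We characterize extensibility for arbitrary monoids by three algebraic conditions, which reduce the question to the monoid's universal group. For elementary amenable groups (including all solvable groups) and for linear groups, we then give an explicit spectral criterion, and show that extensibility can be tested on two-generator subgroups. The criterion is sufficient for every group, but an example shows that it is not necessary in general.
\end{abstract}

\section{Introduction}

This paper asks for which invariance axioms the absence of cycles is a complete test. Many restrictions on preference, such as homotheticity and stationarity, require that rankings survive a family $\M$ of transformations of the alternatives. \citet{cc2023} prove that if these transformations commute, then an acyclic relation obeying the restriction can always be completed to a preference obeying it. They also show that this fails for Koopmans' stationarity axiom. \medskip

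We regard $\M$ as an abstract monoid, and determine exactly when their conclusion holds on every set on which $\M$ acts. Theorem~\ref{thm:monoid} gives three conditions that are jointly necessary and sufficient. It assumes nothing about $\M$: the transformations need not be injective, and no cancellation law is imposed. One consequence is that, although stationarity alone lacks the extension property, stationarity together with invariance under finite permutations of dates has it. \medskip

The third condition concerns only the group generated by $\M$. Theorem~\ref{thm:group} solves it for all elementary amenable groups and all linear groups. Among these, the extension property forces finitely generated subgroups to be, modulo torsion, nilpotent-by-abelian of finite rank. It is then decided by two conditions on the eigenvalues and invariant subspaces of conjugation. Together the theorems also classify all monoids of linear or affine maps of a finite-dimensional space, singular maps included.

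\subsection{Related Literature}

The result we improve is Theorem~1 of \citet{cc2023}, which generalizes a result of \citet{demuynck} on homothetic preorders. For abelian groups it was proved by \citet{pruss}. Pruss works with sequences of group elements whose product is the identity, and multiplies two such sequences term by term. Our balance condition isolates that step, and the sufficiency half of Lemma~\ref{lem:balance} adapts his argument. \citet{cc2024} allow an arbitrary family and characterize the \emph{data sets} that can be rationalized, using resolution. We characterize the \emph{families} for which plain acyclicity is enough. \medskip

For a group acting on itself, \citet{rhemtulla} and \citet{formanek} show that one-sided invariant partial orders on torsion-free locally nilpotent groups extend to invariant linear orders. \citet{bcm} discuss whether this persists for other groups, among them the groups $\Z^2\rtimes\Z$ of Sol type; see the remark in Section~\ref{sec:groups}. Two-sided invariance is a different problem, for which see \citet{okriella}. So is extension to invariant random orders, where the dividing line for countable groups is amenability \citep{glm,alpeev}. \medskip

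Several of our tools have precedents. Lemma~\ref{lem:nilpotent} is a finite-rank form of the saturation theorem of \citet{shafrir}; see also \citet{bcm} and, for solvable matrix groups, \citet{bodartdong}. Lemma~\ref{lem:separation} is a discrete counterpart of the description by \citet{lawson} of maximal subsemigroups of solvable Lie groups. Deducing finite rank from the exclusion of wreath-like behavior follows, in spirit, work on solvable groups by \citet{kropholler} and \citet{jk}. Example~\ref{ex:golod} uses the method of \citet{golod}.

\section{General Families}

Let a monoid $\M$ act on a set $X$. For a relation $\succeq$ on $X$, write $\succ$ and $\sim$ for its asymmetric and symmetric parts. We use the terminology of \citet{cc2023}. The relation is \emph{coherent} if every $\omega\in\M$ preserves both $\succeq$ and $\succ$, and \emph{strongly coherent} if every $\omega$ also reflects them. It is \emph{acyclic} if no closed $\succeq$-chain has a strict step. An \emph{extension} of $\succeq$ is a relation containing $\succeq$ whose strict part contains $\succ$. A \emph{weak order} is a complete and transitive relation. By completeness, a coherent weak order is strongly coherent. \medskip

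We call $\M$ \emph{extensible} if, for every action of $\M$, each acyclic coherent relation has a strongly coherent weak order extension.\footnote{Requiring faithful actions changes nothing, since one may adjoin to $X$ a copy of $\M$ carrying no comparisons. A monoid that is not extensible may still have the extension property on a particular $X$.} \medskip

A nonempty finite subset $A$ of a group is \emph{balanced} if the semigroup it generates is a group. Equivalently, some product of elements of $A$, in which every element occurs, equals $1$. The \emph{universal group} of $\M$ has the elements of $\M$ as generators and the multiplication table of $\M$ as relations. For a homomorphism $\pi$ from $\M$ to a group $G$, consider three conditions.
\begin{enumerate}
\item[(R)] {\bf Reversibility}: For all $a,b\in\M$ there are $u,v\in\M$ with $ua=vb$.
\item[(P)] {\bf Periodicity}: If $\pi(a)=\pi(b)$, there are $k\geq1$ and $m_1,\dots,m_k\in\M$ with $m_ib=m_{i+1}a$ for all $i$, indices being taken modulo $k$.
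\item[(B)] {\bf Balance}: If $A,B\subseteq G$ are balanced, so is $AB=\{ab:a\in A,\ b\in B\}$.
\end{enumerate}
Condition (P) says that ``$a^{-1}b$ has finite order,'' in a form that needs no inverses.

\begin{theorem}\label{thm:monoid}
A monoid $\M$ is extensible if and only if \textup{(R)}, \textup{(P)} and \textup{(B)} hold for the canonical homomorphism to its universal group.

Moreover, if $\pi:\M\to G$ is any homomorphism satisfying \textup{(P)} whose image generates the group $G$, then $\M$ is extensible if and only if \textup{(R)} and \textup{(B)} hold.
\end{theorem}

The proof is in Appendix~\ref{app:monoid}. We first recover the commutative case.

\begin{example}\label{ex:comm}
Let $\M$ be commutative. Then (R) is immediate. Two elements have the same image in the universal group exactly when $ma=mb$ for some $m$, so (P) holds with $k=1$. In an abelian group, $a_1\cdots a_p=b_1\cdots b_q=1$ implies $\prod_{i,j}a_ib_j=1$, which gives (B). This is the theorem of \citet{cc2023}.
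\end{example}

\begin{example}
Let $X=Z^{\mathbb N}$ be the set of streams of prizes, where $|Z|\geq2$. Stationarity is coherence under the maps $(x_0,x_1,\dots)\mapsto(z,x_0,x_1,\dots)$. They generate a free monoid, which violates (R).

Now let $\M$ be generated by these maps and the permutations of finitely many dates. Each $a\in\M$ prefixes a finite word and then permutes. Let $\pi(a)$ count the occurrences of each prize in that word, so that $\pi$ takes values in a free abelian group. If $\pi(a)=\pi(b)$, then $b=\sigma a$ for a finite permutation $\sigma$, and (P) holds with $m_i=\sigma^i$. Any two elements can be given equal counts by prefixing more prizes, so (R) holds. Hence $\M$ is extensible.
\end{example}

\begin{example}
Condition (P) cannot be dropped. Let $\M$ consist of the increasing injections of $\mathbb N=\{0,1,\dots\}$ with cofinite image; these insert idle dates into a schedule. It is generated by the maps $\delta_i$ whose image omits only $i$. Given $a,b\in\M$, any $c\in\M$ whose initial value and successive gaps dominate those of $a$ and $b$ is a left multiple of both, so (R) holds. Since $\delta_{i+1}\delta_i=\delta_i\delta_i$, all $\delta_i$ have the same image in the universal group, which is therefore cyclic and satisfies (B). But $\delta_0(0)>\delta_1(0)$, so equations $m_i\delta_1=m_{i+1}\delta_0$ would make $m_i(0)$ decrease strictly around a cycle. Thus (P) fails.
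\end{example}

\subsection{Counterfactual Predictions}

For extensible families, every comparison on which all extensions agree is witnessed by a single cycle. This extends a description given by \citet{pruss} for abelian groups.

\begin{corollary}\label{cor:predict}
Let $\M$ be extensible and let $\succeq$ be a coherent preorder. Every coherent weak order extension ranks $x$ weakly above $y$ if and only if there are $k\geq1$ and $\omega_1,\dots,\omega_k\in\M$ with
\[
\omega_ix\succeq\omega_{i+1}y\qquad\text{for all $i$ modulo $k$.}
\]
Every such extension ranks $x$ strictly above $y$ if and only if there is such a list in which some comparison is strict.
\end{corollary}

\section{Elementary Amenable and Linear Families}\label{sec:groups}

By Theorem~\ref{thm:monoid}, a group is extensible exactly when it satisfies (B). We now make this explicit. Write $[x,y]=xyx^{-1}y^{-1}$, and $K'$ for the commutator subgroup of $K$. A torsion-free locally nilpotent group $N$ has a rational Mal'cev Lie algebra $\Lie(N)$, which is $N\otimes\Q$ when $N$ is abelian. We say that $N$ has \emph{finite rank} if $\Lie(N)$ is finite-dimensional. \medskip

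For an automorphism $g$ of a finite-dimensional rational space $V$, let $\fr_g(V)$ be the largest $g$-invariant rational subspace on which $g$ has no positive real eigenvalue. It is the sum of the primary components of $g$ belonging to irreducible rational polynomials without a positive root. Call a finitely generated group $K$ \emph{admissible} if $K'$ is torsion-free nilpotent of finite rank and every $g\in K$, acting on $\fn=\Lie(K')$ by conjugation, satisfies the following.
\begin{enumerate}
\item[(S1)] If a complex eigenvalue $\lambda$ of $g$ has $\lambda^k\in\R_{>0}$ for some $k\geq1$, then $\lambda\in\R_{>0}$.
\item[(S2)] For every $g$-invariant subalgebra $\fh\subseteq\fn$, the subspace $\fh+\fr_g(\fn)$ is a subalgebra.
\end{enumerate}
Both conditions hold if all eigenvalues are positive, and (S2) holds if $K'$ is abelian. \medskip

The \emph{elementary amenable} groups are those obtained from finite and abelian groups by subgroups, quotients, extensions and directed unions. They include all virtually solvable groups.

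\begin{theorem}\label{thm:group}
Let $G$ be a group in which every finitely generated subgroup is elementary amenable or contains a nonabelian free group. The following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is extensible.
\item[(ii)] Every subgroup of $G$ generated by two elements is extensible.
\item[(iii)] Every finitely generated subgroup of $G$ has a normal torsion subgroup with admissible quotient.
\end{enumerate}
The implications \textup{(iii)}$\Rightarrow$\textup{(i)}$\Rightarrow$\textup{(ii)} hold for every group.
\end{theorem}

The proof is in Appendix~\ref{app:group}. In particular, nilpotent groups are extensible. A finitely generated linear group over any field is virtually solvable or contains a nonabelian free group \citep{tits}, so the theorem covers linear groups. Invertibility can also be dispensed with.

\begin{corollary}\label{cor:matrix}
Let $\M$ be a monoid of linear maps of a finite-dimensional space $V$ over any field. If \textup{(R)} fails, $\M$ is not extensible. If \textup{(R)} holds, the elements of minimal rank have a common kernel $V_0$, and $\M$ acts invertibly on $V/V_0$. In that case $\M$ is extensible if and only if the group it generates in $\mathrm{GL}(V/V_0)$ satisfies \textup{(iii)}.
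\end{corollary}

Affine maps are included, as they are linear maps in one more dimension.

\begin{example}
Combine homotheticity with translation invariance. Let $\M$ consist of the maps $x\mapsto\alpha x+z$ of $\R^n_+$, where $z\in\R^n_+$ and $\alpha$ ranges over a submonoid $\Sigma$ of $\R_{>0}$. Condition (R) holds, because $x\mapsto\alpha\beta x+\beta z+\alpha w$ is a left multiple of both $\alpha x+z$ and $\beta x+w$. Commutators are translations, on which conjugation acts by the scale factors. Thus $\M$ is extensible when $\Sigma=\Q_{>0}$.

If $\Sigma$ is generated by one number $\alpha$, finite rank requires $\alpha$ to be algebraic, and the relevant eigenvalues are the powers of its Galois conjugates. So $\M$ is extensible exactly when $\alpha$ is algebraic and each conjugate having a positive real power is itself positive. The factor $2+\sqrt3$ qualifies, while $\sqrt2$ and $e$ do not.
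\end{example}

\begin{example}
Condition (S2) is not implied by (S1). Let $g$ be rotation of the plane by $\lambda=(3+4i)/5$, which is not a root of unity. The group generated by $g$ and all translations is extensible. Now let $g$ act on the Heisenberg algebra $\fn=\Q(i)\oplus\Q$, rotating the first summand and fixing the center. All powers of $g$ satisfy (S1), but $\fr_g(\fn)=\Q(i)$ is not a subalgebra. So $\exp(\fn)\rtimes\langle g\rangle$ is not extensible.
\end{example}

\begin{remark}
In a torsion-free extensible group, every left-invariant partial order extends to a left-invariant linear order. Indeed, each $g\neq1$ is strictly above $1$ in some left-invariant weak order. Combine these lexicographically, in a well-ordered list headed by a weak order extending the given partial order. Theorem~\ref{thm:group} thus contains the Rhemtulla--Formanek theorem. It gives the same conclusion for $\Z[1/n]\rtimes_n\Z$ with $n\geq2$, and for $\Z^2\rtimes_T\Z$ with $T\in\mathrm{SL}_2(\Z)$ of trace greater than $2$.
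\end{remark}

Some hypothesis on $G$ is needed for (i) to imply (iii).

\begin{example}\label{ex:golod}
Let $F$ be free on two generators, with lower central series $\gamma_dF$. List the pairs $(A_j,B_j)$ of nonempty finite subsets of $F$, each infinitely often. Choose $d_j\geq2$ with $\sum_j\sum_{d\geq d_j}(3/4)^d<1/2$. We define relators $w_j\in\gamma_{d_j}F$ recursively, writing $G_j$ for the quotient of $F$ by $w_1,\dots,w_j$. If $A_j$ and $B_j$ are balanced in $G_{j-1}$, then $A_jB_j$ is balanced in the nilpotent group $G_{j-1}/\gamma_{d_j}G_{j-1}$. Hence some product using all elements of $A_jB_j$ agrees in $G_{j-1}$ with an element $w_j\in\gamma_{d_j}F$. Otherwise put $w_j=1$. The quotient $G$ of $F$ by all the $w_j$ satisfies (B), since a set balanced in $G$ is balanced at a finite stage.

Send the generators of $F$ to $1+\xi$ and $1+\eta$ in the algebra of noncommutative power series over $\Q$. Then $w_j-1$ has no terms of degree below $d_j$. Let $E=\bigoplus E_d$ be the quotient of $\Q\langle\xi,\eta\rangle$ by the homogeneous components of all the $w_j-1$. If $r_d$ counts these components in degree $d$, then $1-2\tau+\sum r_d\tau^d<0$ at $\tau=3/4$. The Golod--Shafarevich inequality \citep[see][]{ershov} implies that $\sum\dim(E_d)\tau^d$ diverges.

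The image of $G$ in the completion of $E$ is filtered by degree, with torsion-free central factors and trivial intersection. If $G$ satisfied (iii), this image would have finite Hirsch length. Only finitely many factors would be nontrivial, so the image would be nilpotent. Taking leading terms of commutators, $\xi$ and $\eta$ would generate a finite-dimensional Lie algebra in $E$. By the Poincar\'e--Birkhoff--Witt theorem, $\dim E_d$ would grow at most polynomially, a contradiction. So $G$ is extensible and violates (iii).
\end{example}

\section{Conclusion}

Extensibility of a monoid amounts to reversibility, periodicity and balance, and for elementary amenable and linear groups balance has a spectral description. We do not know whether that description is valid for all amenable groups. Our extensions are purely order-theoretic, and we make no claim about their continuity.

\appendix

\section{Proof of Theorem~\ref{thm:monoid}}\label{app:monoid}

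We often use the following observation about an invariant preorder on a $G$-set.
\begin{itemize}
\item[(O)] If $A$ is balanced, and either $x\succeq ax$ for all $a\in A$ or $ax\succeq x$ for all $a\in A$, then $ax\sim x$ for all $a\in A$.
\end{itemize}
In the first case, $\{g:x\succeq gx\}$ is a semigroup containing $A$, and hence $A^{-1}$. The second case is symmetric.

\begin{lemma}\label{lem:balance}
A group $G$ is extensible if and only if it satisfies \textup{(B)}.
\end{lemma}

\begin{proof}
Assume (B). The reflexive transitive closure of an acyclic invariant relation is an invariant preorder extending it. Unions of chains of extensions are extensions, so Zorn's lemma gives an invariant preorder extension $\succeq$ that has no proper invariant preorder extension. Suppose it leaves $x$ and $y$ unranked.

Adjoin all pairs $(gy,gx)$. By maximality, the preorder so generated reverses some strict comparison. Thus there is a closed chain containing a strict step of $\succeq$ and at least one new step. Merging consecutive old steps, we obtain $g_1,\dots,g_k$ with $g_ix\succeq g_{i+1}y$ cyclically, at least once strictly. The set $A=\{g_i^{-1}g_{i+1}\}$ is balanced, and $x\succeq ay$ for all $a\in A$, at least once strictly. Symmetrically, there is a balanced $B$ with $y\succeq bx$ for all $b\in B$. Then $x\succeq ay\succeq abx$ for all $a,b$, and $x\succ abx$ for some. This contradicts (O), since $AB$ is balanced. So $\succeq$ is complete. \medskip

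Conversely, let $G$ be extensible and let $A,B$ be balanced. Take two disjoint free orbits $Gx$ and $Gy$, and the invariant preorder generated by $x\succeq ay$ and $y\succeq bx$ for $a\in A$, $b\in B$. Note that $x\succeq gx$ exactly when $g$ lies in the monoid generated by $AB$. Let $\succeq^*$ be a coherent weak order extension. If $y\succeq^*x$, then $x\succeq^*ay\succeq^*ax$ for all $a$, and (O) gives $x\sim^*ay\sim^*ax$. In particular $x\sim^*y$. Likewise $x\succeq^*y$ gives $y\sim^*bx\sim^*by$ for all $b$, and again $x\sim^*y$. So both cases occur, and $x\sim^*abx$. As extensions preserve strict comparisons, $abx\succeq x$. Thus $(ab)^{-1}$ lies in the monoid generated by $AB$, for all $a$ and $b$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose \textup{(R)}, \textup{(P)} and \textup{(B)} hold for some $\pi:\M\to G$. Let $W_0\subseteq W$ be relations on an $\M$-set $X$, each preserved by $\M$, such that no closed $W$-chain has a step in $W_0$. Then some coherent weak order contains $W$ and has strict part containing $W_0$.
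\end{lemma}

\begin{proof}
Let $\geq$ be the reflexive transitive closure of $W$. Let $G$ act on the first factor of $G\times X$. Define an invariant preorder $\succeq$ on $G\times X$, generated by
\[
(g,x)\succeq(g,z)\quad\text{if }(x,z)\in W,\qquad\qquad(g\pi(m),x)\sim(g,mx).
\]
We claim that $(g,x)\succeq(h,z)$ implies
\begin{equation}\label{eq:witness}
ux\geq vz\quad\text{and}\quad\pi(u)g^{-1}=\pi(v)h^{-1}\qquad\text{for some }u,v\in\M.
\end{equation}
The generating steps have witnesses $(1,1)$, $(m,1)$ or $(1,m)$. If consecutive comparisons have witnesses $(u,v)$ and $(u',v')$, use (R) to find $p,q$ with $pv=qu'$. Then $(pu,qv')$ witnesses their composite. This proves the claim.

Let $(x,z)\in W_0$, and suppose $(1,z)\succeq(1,x)$. By \eqref{eq:witness}, $uz\geq vx$ with $\pi(u)=\pi(v)$. So there is a $W$-chain from $ux$ to $vx$ with a step in $W_0$. By (P), there are $m_i$ with $m_iv=m_{i+1}u$ cyclically. The images of the chain under the $m_i$ join into a forbidden closed chain. Hence $(1,x)\succ(1,z)$.

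By Lemma~\ref{lem:balance}, $\succeq$ has an invariant weak order extension. Pull it back along $x\mapsto(1,x)$. The result is coherent because $(1,mx)\sim\pi(m)(1,x)$.
\end{proof}

The next lemma is the main step toward necessity, here and in Theorem~\ref{thm:group}.

\begin{lemma}\label{lem:tail}
Let $\M$ be extensible. Then \textup{(R)} holds. Moreover, given any coherent weak order on an $\M$-set $Y$, any $y\in Y$ and any $a,b,c\in\M$,
\[
ac^ny\sim bc^ny\ \text{ for all }n\geq1\quad\implies\quad ay\sim by.
\]
\end{lemma}

\begin{proof}
Suppose $\M a\cap\M b=\emptyset$. On $\M\times\{0,1\}$, put $(m,0)\succ(m,1)$ for $m\in\M a$ and $(m,1)\succ(m,0)$ for $m\in\M b$. This relation is acyclic and coherent. A strongly coherent extension would rank each of $(1,0)$ and $(1,1)$ strictly above the other. So (R) holds. \medskip

For the second assertion, pass to indifference classes, so that $\M$ acts on a linearly ordered set $(Y,>)$ by strictly increasing maps. Put $y_n=c^ny$. Suppose $ay_n=by_n$ for all $n\geq1$ but $ay_0\neq by_0$. Then $y_1\neq y_0$, so the sequence $s=(y_0,y_1,\dots)$ is strictly monotone.

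Let $\M$ act coordinatewise on the set $X$ of injective sequences in $Y$. Declare $t\succ t'$ if there are $i,j\geq0$ of the same parity such that $t_{i+n}=t'_{j+n}$ for all $n\geq1$, and
\[
t_i>t'_j\ \text{ if $i$ is even},\qquad t_i<t'_j\ \text{ if $i$ is odd}.
\]
This relation is irreflexive, by injectivity. It is also transitive: if $(i,j)$ witnesses $t\succ t'$ and $(j',k)$ witnesses $t'\succ t''$, then $(i+l-j,\,k+l-j')$ witnesses $t\succ t''$, where $l=\max(j,j')$. So it is acyclic and coherent. Let $\succeq^*$ be a coherent weak order extension.

Say that $(p,q)\in\M^2$ has \emph{level} $n$ if $n$ is the last index with $py_n\neq qy_n$, and level $-1$ if $ps=qs$. Multiplying both entries on the left by one element preserves the level. Every level $n\geq0$ occurs: two applications of (R) give $p,q,u$ with $pc^n=ua$ and $qc^n=ub$. If $(p,q)$ has level $n\geq0$, then $\succ$ ranks $ps$ and $qs$ according to their $n$th coordinates. Since $cs$ is the shift of $s$, parity gives
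\begin{equation}\label{eq:flip}
pcs\succ qcs\iff qs\succ ps\qquad\text{when }n\geq1.
\end{equation}

Choose $(p,q)$ of level $2$ with $ps\succ qs$. Then $ps\succ qc^2s$ and $pc^2s\succ qs$. If $s\succeq^*cs$, we get $pcs\succeq^*pc^2s\succ qs$. If $cs\succeq^*s$, we get $ps\succ qc^2s\succeq^*qcs$. In either case there are pairs $(p_1,q_1)$ and $(p_2,q_2)$ of level at most $2$, one of them being $(1,1)$, with
\[
p_1s\succeq^*q_1cs,\qquad p_2cs\succeq^*q_2s.
\]
Choose $(p_3,q_3)$ of level $3$ with $p_3cs\succ q_3cs$. Using (R) twice, multiply each of the three pairs on the left so that $q_1=p_3$ and $q_3=p_2$. Then
\[
p_1s\succeq^*p_3cs\succ q_3cs\succeq^*q_2s.
\]
On the other hand, $q_3s\succ p_3s$ by \eqref{eq:flip}. From coordinate $3$ onward, $p_1s$ agrees with $p_3s$ and $q_2s$ agrees with $q_3s$. Hence $q_2s\succ p_1s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monoid}]
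Sufficiency, in both statements, is Lemma~\ref{lem:transfer} with $W={\succeq}$ and $W_0={\succ}$.

Let $\M$ be extensible. Lemma~\ref{lem:tail} gives (R). Suppose $\pi(\M)$ generates $G$. Every $G$-set is an $\M$-set, and a strongly $\M$-coherent weak order on it is $G$-invariant. So $G$ is extensible, and (B) follows from Lemma~\ref{lem:balance}.

It remains to prove (P) for the universal group. Write $a\approx b$ if $ay\sim by$ for every coherent weak order on every $\M$-set and every point $y$. This is a congruence on $\M$. The quotient is left cancellative by strong coherence, and right cancellative by Lemma~\ref{lem:tail}. By Ore's theorem \citep[\S1.10]{cp}, a cancellative monoid satisfying (R) embeds in a group. Hence $\pi(a)=\pi(b)$ implies $a\approx b$. If there were no $m_1,\dots,m_k$ as in (P), the relation $\{(ma,mb):m\in\M\}$ on $\M$ would have no closed chain. It would thus be asymmetric, acyclic and coherent. An extension would rank $a\cdot1$ strictly above $b\cdot1$, contradicting $a\approx b$.
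\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:predict}]
Suppose the $\omega_i$ exist and an extension has $y\succeq^*x$. Then $\omega_1x\succeq\omega_2y\succeq^*\omega_2x\succeq\cdots$ closes up, so all its steps are indifferences. This gives both ``if'' statements. Conversely, let $W$ consist of $\succeq$ and all pairs $(\omega y,\omega x)$. Let $W_0$ consist of $\succ$ and these pairs for the first statement, and of $\succ$ alone for the second. If no list of the required kind exists, Lemma~\ref{lem:transfer} applies. It gives an extension with $y\succ^*x$ in the first case and $y\succeq^*x$ in the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:group}}\label{app:group}

We use the following standard facts about the Mal'cev correspondence \citep[see][]{khukhro}. A torsion-free locally nilpotent group $N$ embeds in $\exp\fn$, where $\fn=\Lie(N)$, and each element of $\exp\fn$ has a positive power in $N$. Finitely generated subalgebras of $\fn$ are nilpotent and finite-dimensional. A subgroup $P$ gives the subalgebra $\Lie(P)=\Q\log P$. Homomorphisms from $N$ to $\R$ or $\CC$ correspond to $\Q$-linear maps on $\fn$ that vanish on $[\fn,\fn]$; we use one symbol for both. If $\fh$ is a proper subalgebra of a nilpotent algebra $\fn$, then $\fh+[\fn,\fn]\neq\fn$. \medskip

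By primary decomposition, $\fr_g$ commutes with passing to invariant subspaces and quotients. Also, $g$ has a positive eigenvalue on every nonzero invariant subquotient of $V/\fr_g(V)$. \medskip

An \emph{affine action} of a group $H$ is an action on $\R$ of the form $h\cdot\xi=\chi(h)\xi+\beta(h)$, where $\chi:H\to\R_{>0}$ is a homomorphism. Suppose $\ell:H'\to\R$ is a homomorphism with $\ell(hnh^{-1})=\chi(h)\ell(n)$, and $\chi(t)\neq1$. The identity $[t,hk]=[t,h]\,h[t,k]h^{-1}$ shows that, for each $\kappa\in\R$,
\begin{equation}\label{eq:cocycle}
\beta(h)=\frac{\ell([t,h])+(\chi(h)-1)\kappa}{\chi(t)-1}
\end{equation}
defines an affine action, in which $n\in H'$ translates by $\ell(n)$. Conversely, computing $[t,h]$ shows that every affine action with $\chi(t)\neq1$ has this form, with $\ell=\beta|_{H'}$ and $\kappa=\beta(t)$.

\subsection{Sufficiency}

\begin{lemma}\label{lem:nilpotent}
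Let $N$ be finitely generated abelian, or torsion-free nilpotent of finite rank. Let $S\subseteq N$ be a nonempty subsemigroup on which no nonzero homomorphism $N\to\R$ is nonnegative. Then $S$ is a group.
\end{lemma}

\begin{proof}
If $N$ is abelian, the convex cone generated by $S$ is dense in $N\otimes\R$, hence equal to it. So for $s\in S$, the vector $-s$ is a nonnegative combination of elements of $S$, which can be taken rational. Clearing denominators and torsion gives a sum of elements of $S$, including $s$, that equals zero. Thus $-s\in S$.

Now let $N$ have class $c\geq2$, and put $Z=N\cap\exp\gamma_c\fn$. By induction the image of $S$ in $N/Z$ is a group. For $x\in S$ choose $\bar x\in S$ with $x\bar x\in Z$. Whenever $[x,y]$, $x\bar x$ and $y\bar y$ are central,
\begin{equation}\label{eq:square}
x^ky^k\bar x^k\bar y^k=[x,y]^{k^2}(x\bar x)^k(y\bar y)^k.
\end{equation}
Let a homomorphism $\ell:Z\to\R$ be nonnegative on $S\cap Z$, and let $x,y\in S$ with $\log y\in\gamma_{c-1}\fn$. Letting $k\to\infty$ in \eqref{eq:square}, and exchanging $x$ and $y$, gives $\ell([x,y])=0$. These commutators span $\gamma_c\fn$: the set $S$ spans $\fn/[\fn,\fn]$, and iterated commutators of its elements lie in $SZ$. So $\ell=0$. By the abelian case $S\cap Z$ is a group, and therefore so is $S$.
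\end{proof}

\begin{lemma}\label{lem:separation}
Let $H$ be generated by a nonempty finite set $C$, with $H'$ torsion-free nilpotent of finite rank. If $C$ is not balanced, then $H$ has an affine action with $c\cdot0\geq0$ for all $c\in C$, at least once strictly.
\end{lemma}

\begin{proof}
Let $S$ be the semigroup generated by $C$, and put $N=H'$ and $S_0=S\cap N$. If a nonzero homomorphism $H\to\R$ is nonnegative on $C$, act by translations. Otherwise $S$ maps onto $H/N$ by Lemma~\ref{lem:nilpotent}. For $s\in S$ choose $\bar s\in S$ with $s\bar s\in N$. Since $S$ is not a group, neither is $S_0$. By Lemma~\ref{lem:nilpotent}, the closed convex cone $\Lambda\subseteq\operatorname{Hom}(N,\R)$ of homomorphisms nonnegative on $S_0$ is nonzero.

The group $H$ acts on $\operatorname{Hom}(N,\R)$ through the abelian group $H/N$. It preserves $\Lambda$, because for $s\in S$, $n\in S_0$ and all $k\geq1$,
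\[
(sns^{-1})^k(s\bar s)=sn^k\bar s\in S_0.
\]
The cone contains no line. Indeed, the common kernel $N_0$ of $\Lambda\cap-\Lambda$ is normal in $H$ and contains $S_0$. So the image of $S$ in $H/N_0$ is a group, and is therefore all of $H/N_0$. Hence $N=S_0N_0=N_0$.

By the Perron--Frobenius theorem for cones, an invertible linear map preserving a nonzero closed convex cone without lines has an eigenvector in the cone, with positive eigenvalue. Apply this to the commuting generators in turn, each time intersecting the cone with the eigenspace found. We obtain $0\neq\ell\in\Lambda$ and a positive character $\chi$ with $\ell(hnh^{-1})=\chi(h)\ell(n)$. If $\chi=1$, then \eqref{eq:square}, read in $H/\ker\ell$, gives $\ell([x,y])=0$ for all $x,y\in S$, whence $\ell=0$. So $\chi\neq1$, and \eqref{eq:cocycle} gives an affine action in which $S_0$ acts by nonnegative translations.

Since $\chi(S)$ is a nontrivial group, some element of $C$ has slope less than $1$. Among these, choose $r$ with the smallest fixed point $p$. Then $c\cdot p\geq p$ for every $c\in C$ of slope less than $1$. Suppose $c\in C$ has slope at least $1$ and $c\cdot p<p$. Consider
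\[
w_k=\bar r^{\,k}c^kr^k\bar c^{\,k}\in S_0.
\]
As $\bar c$ has slope at most $1$, we have $\bar c^{\,k}\cdot p=O(k)$, so $r^k\bar c^{\,k}\cdot p\to p$. For some $\varepsilon>0$, the map $c$ lowers every point below $p+\varepsilon$ by at least $\varepsilon$. Hence $c^kr^k\bar c^{\,k}\cdot p\to-\infty$. Finally, $\bar r$ has slope greater than $1$, so it lowers every point below its fixed point. Thus $w_k\cdot p\to-\infty$, which is impossible.

Therefore $c\cdot p\geq p$ for all $c\in C$. Not all of them fix $p$, since $\ell\neq0$. Move the origin to $p$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $K$ be admissible and $H\leq K$. Suppose that in every affine action of $K$ in which $H$ fixes $0$, all of $K$ fixes $0$. Then every affine action of $H$ extends to $K$.
\end{lemma}

\begin{proof}
Actions by translations show that $HK'$ has finite index in $K$. Put $\fn=\Lie(K')$, $\fh=\Lie(H')$ and $V=\fn/[\fn,\fn]$. The group $K$ acts on $V$ by commuting maps. We call the diagonal characters of a triangular form over $\CC$ the \emph{weights}. \medskip

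\noindent\textbf{Step 1.} \emph{Let $\chi$ be a positive character of $K$ and let $\ell:V\to\R$ be $\Q$-linear. If $\ell\circ h=\chi(h)\ell$ for all $h\in H$, then the same holds for all $h\in K$.}

The finite-dimensional real space of all such $\ell$ is $K$-invariant. For $k\in K$, the operator $\chi(k)^{-1}k$ has finite order on it, since a power of $k$ lies in $HK'$. By (S1) its eigenvalues equal $1$, so it is the identity. \medskip

\noindent\textbf{Step 2.} \emph{There is $g\in H$ such that $\fn=\fh+\fr$, where $\fr=\fr_g(\fn)$.}

For a weight $\psi$, let $K_\psi=\psi^{-1}(\R_{>0})$. By (S1), $K/K_\psi$ is torsion-free abelian. So if $\psi$ is not positive on all of $K$, then $H\cap K_\psi$ has infinite index in $H$. By B.~H.~Neumann's lemma, no group is a finite union of subgroups of infinite index. Choose $g\in H$ outside all these subgroups. Then any weight that is positive at $g$ is positive on $K$.

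The image of $\fr$ in $V$ is $\fr_g(V)$, which is $K$-invariant by commutativity. Let $U$ be the quotient of $V$ by the image of $\fh+\fr$. It is an $H$-module. Suppose $U\neq0$. Then $g$ has a positive eigenvalue on $U$, and $H$ has a common eigenvector in the corresponding eigenspace of $\operatorname{Hom}_\Q(U,\CC)$. Its character is the restriction of a weight $\chi$, which is positive by the choice of $g$. Taking a real or imaginary part and using Step~1, we get a nonzero $\ell:V\to\R$ that vanishes on $\fh$ and satisfies $\ell\circ k=\chi(k)\ell$ for all $k\in K$.

If $\chi\neq1$, choose $t\in H$ with $\chi(t)\neq1$. Then \eqref{eq:cocycle} with $\kappa=0$ is an affine action of $K$ in which $H$ fixes $0$ and $K'$ does not, contrary to hypothesis. If $\chi=1$, then $(k_1,k_2)\mapsto\ell([k_1,k_2])$ is biadditive on $K/K'$ and vanishes on a subgroup of finite index. So it vanishes, and $\ell=0$, again a contradiction.

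Thus $\fh+\fr+[\fn,\fn]=\fn$. By (S2), $\fh+\fr$ is a subalgebra, so it equals $\fn$. \medskip

\noindent\textbf{Step 3.} \emph{Every affine action $(\chi,\beta)$ of $H$ extends.}

The element $g$ acts trivially on $\Lie(H\cap K')/\fh$, but has no positive eigenvalue on $\fn/\fh$. So $(H\cap K')/H'$ is torsion. Every homomorphism $H\to\R$ therefore vanishes on $H\cap K'$, and extends to $K$ because $\R$ is divisible. This extends $\chi$, and finishes the proof if $\chi=1$ on $H$.

Suppose $\chi(t)\neq1$ for some $t\in H$, and let $\ell=\beta|_{H'}$, viewed on $\fh$. Put $\rho=\chi(g)>0$. Since $\ell\circ g=\rho\ell$, the map $\ell$ vanishes on $\fh\cap\fr$. Extend it to $\fn$ by zero on $\fr$.

We claim that $\ell$ vanishes on $[\fn,\fn]$. We may assume $\ell\neq0$, so that $\rho$ is algebraic. Let $\theta:\R\to\Q(\rho)$ be $\Q(\rho)$-linear with $\theta\ell\neq0$. Then
\[
\fk=\ker(\theta\ell)=(\fh\cap\ker(\theta\ell))+\fr
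\]
is a subalgebra by (S2), and $\fn/\fk\cong\Q(\rho)$ is irreducible under $g$. The invariant subspace $\fk+[\fn,\fn]$ is proper, so it equals $\fk$. The $\Q(\rho)$-linear maps $\R\to\Q(\rho)$ separate points, and the claim follows.

So $\ell$ is defined on $V$. It satisfies $\ell\circ h=\chi(h)\ell$ for $h\in H$, since this holds on the image of $\fh$ and on $\fr_g(V)$. By Step~1 it holds on $K$. Formula \eqref{eq:cocycle} with $\kappa=\beta(t)$ is the required extension.
\end{proof}

\begin{proof}[Proof that \textup{(iii)} implies \textup{(i)}]
Let $A,B\subseteq G$ be balanced, and put $K=\langle A\cup B\rangle$. A set is balanced if and only if it is balanced modulo a normal torsion subgroup, so we may assume that $K$ is admissible. Let $H=\langle AB\rangle$.

If $H$ fixes $0$ in an affine action of $K$, then $b\cdot0=a^{-1}\cdot0$ for all $a\in A$ and $b\in B$. By (O) this common value is $0$, so $K$ fixes $0$. Thus Lemma~\ref{lem:affine} applies.

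If $AB$ were not balanced, Lemmas~\ref{lem:separation} and~\ref{lem:affine} would give an affine action of $K$ with $b\cdot0\geq a^{-1}\cdot0$ for all $a,b$, at least once strictly. But $B$ and $A^{-1}$ are balanced, so (O) gives
\[
\min_b b\cdot0\ \leq\ 0\ \leq\ \max_a a^{-1}\cdot0.
\]
Both extremes are therefore $0$, and by (O) all these values are $0$. This contradiction proves (B).
\end{proof}

\subsection{Necessity}

Extensibility of groups passes to quotients by definition, and to subgroups by Lemma~\ref{lem:balance}. So (i) implies (ii), and (ii) passes to subgroups and quotients. If $S$ is a submonoid of an extensible group, we may extend the preorder defined by $g\succeq h\iff h^{-1}g\in S$. This gives a left-invariant weak order in which every $s\in S$ satisfies $s\succeq1$, strictly when $s^{-1}\notin S$. We call it a \emph{weak order for $S$}. In any left-invariant weak order, $\{g:g\sim1\}$ is a subgroup, and it contains $g$ whenever it contains a positive power of $g$.

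\begin{lemma}\label{lem:S1}
Let $G$ satisfy \textup{(ii)}, and let $g\in G$ normalize a torsion-free nilpotent subgroup $N$ of finite rank. Then $g$ satisfies \textup{(S1)} on $\Lie(N)$. Also, $G$ has no nonabelian free subgroup.
\end{lemma}

\begin{proof}
Let $\lambda\in\CC\setminus\R_{>0}$ with $\lambda^k\in\R_{>0}$. Let $\Gamma_\lambda$ be generated by the maps $\sigma(z)=\lambda z$ and $\tau(z)=z+1$ of $\CC$. We show that it is not extensible. Otherwise, take a weak order for the submonoid of its elements of the form $z\mapsto\lambda^{kj}z+\zeta$, with $j\in\Z$ and $\operatorname{Re}\zeta\geq0$. Then $\sigma^k\sim1$, so $\sigma\sim1$. Also $\tau\succ1$. Hence
\[
\sigma^j\tau\sigma^{-j}\sim\sigma^j\tau\succ\sigma^j\sim1.
\]
The left side is translation by $\lambda^j$, so $\operatorname{Re}\lambda^j>0$ for all $j$. This contradicts $\sum_{j=0}^{k-1}(\lambda/|\lambda|)^j=0$. In particular, the free group of rank two is not extensible.

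Suppose $\lambda$ is an eigenvalue of $g$ on $\fn=\Lie(N)$. It occurs on some $\gamma_i\fn/\gamma_{i+1}\fn$. So $P=N\cap\exp\gamma_i\fn$ has a homomorphism $\varphi$ to $\CC$ with $\varphi(gng^{-1})=\lambda\varphi(n)$ and $\varphi(n_0)=1$ for some $n_0$. Let $ng^j$ act on $\CC$ by $z\mapsto\lambda^jz+\varphi(n)$. This is well defined: if $g^j\in P$, then $\lambda^j=1$, and $\varphi(g^j)=\lambda\varphi(g^j)$ forces $\varphi(g^j)=0$. Thus $\langle g,n_0\rangle$ maps onto $\Gamma_\lambda$, contrary to (ii).
\end{proof}

\begin{lemma}\label{lem:S2}
Under the hypotheses of Lemma~\ref{lem:S1}, $g$ satisfies \textup{(S2)} on $\fn=\Lie(N)$.
\end{lemma}

\begin{proof}
We may assume $\fr=\fr_g(\fn)\neq0$. Then no positive power of $g$ lies in $N$, since otherwise all eigenvalues of $g$ would be roots of unity, and so equal to $1$. Let $\fh$ be an invariant subalgebra. \medskip

\noindent\textbf{Case 1: $\langle N,g\rangle$ is extensible.}

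Let $n\in N\cap\exp\fr$. We claim that $\{g,g^{-1},n\}$ is balanced. Put $N_n=\langle g^ing^{-i}:i\in\Z\rangle$. The abelianization of $\Lie(N_n)$ is spanned by images of vectors in $\fr$, so $g$ has no positive eigenvalue on it. Consider an affine action $(\chi,\beta)$ of $\langle g,n\rangle$. The restriction of $\log\chi$ to $N_n$ is $g$-invariant, hence zero. Then $\beta|_{N_n}$ is a homomorphism that $g$ multiplies by $\chi(g)>0$, so it too is zero. Moreover, $g\cdot0\geq0$ and $g^{-1}\cdot0\geq0$ force $g\cdot0=0$. Lemma~\ref{lem:separation} now gives the claim.

Let $\fk$ be the subalgebra generated by $\fh+\fr$, and suppose $\fk\neq\fh+\fr$. Then $g$ has a positive eigenvalue on $\fk/\fh$. In a maximal chain of invariant subalgebras from $\fh$ to $\fk$, choose a step $\fa\subset\fb$ with a positive eigenvalue $\rho$ on $\fb/\fa$. Maximality gives $[\fb,\fb]\subseteq\fa$. Take a nonzero $\ell:\fb\to\R$ vanishing on $\fa$ with $\ell\circ g=\rho\ell$, and a weak order for the submonoid
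\[
\{ng^j:\ j\in\Z,\ n\in N\cap\exp\fb,\ \ell(n)\geq0\}.
\]
Here $g\sim1$, and $n\succ1$ when $\ell(n)>0$. The subgroup $P=\{n\in N:n\sim1\}$ contains $N\cap\exp\fa$. By the claim and (O), it also contains $N\cap\exp\fr$. Hence $\Lie(P)\supseteq\fk\supseteq\fb$. Since $P$ is closed under roots in $N$, it contains $N\cap\exp\fb$, contradicting $\ell\neq0$. \medskip

\noindent\textbf{Case 2: the general case.}

For $v\in\fn$, let $\fn_v$ be the subalgebra generated by the $g$-orbit of $v$. It equals $\Lie(N_n)$ for some $n\in N$, and $\langle N_n,g\rangle=\langle n,g\rangle$. By Case~1, (S2) holds in every $\fn_v$.

For $v\in\fr$ this gives $[v,gv]\in\fr$. Polarizing, $[v,gw]\equiv[gv,w]$ modulo $\fr$ for $v,w\in\fr$. Replacing $v$ by $gv$ yields $g[v,w]\equiv[g^2v,w]$. So for fixed $w$, the map $v\mapsto[v,w]+\fr$ intertwines $g^2$ on $\fr$ with $g$ on $\fn/\fr$. By (S1), $g^2$ has no positive eigenvalue on $\fr$. The image of the map is therefore zero, and $[\fr,\fr]\subseteq\fr$.

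Write $\fn=\fr\oplus\fp$, where $\fp$ is the sum of the remaining primary components. Let $x\in\fr$ and $y\in\fh\cap\fp$. The projections onto $\fr$ and $\fp$ are polynomials in $g$, so $x,y\in\fn_{x+y}$. Condition (S2) there gives $[x,y]\in\fh+\fr$. Since $\fh=(\fh\cap\fr)\oplus(\fh\cap\fp)$, we conclude that $\fh+\fr$ is a subalgebra.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $G$ satisfy \textup{(ii)}, let $N$ be a torsion-free locally nilpotent normal subgroup, and let $g_1,\dots,g_r\in G$ commute modulo $N$. Then every finite subset of $\Lie(N)$ lies in a finite-dimensional subalgebra invariant under $F=\langle g_1,\dots,g_r\rangle$. In particular, $F'$ is nilpotent of finite rank.
\end{lemma}

\begin{proof}
First let $r=1$ and $g=g_1$. For $x\in N$, put $x_i=g^{-i}xg^i$ and $P=\langle x_i:i\geq1\rangle$. Suppose $\log x\notin\Lie(P)$. For each finitely generated $P_0\leq P$, the algebra $\Lie(P_0)$ is proper in $\Lie(\langle P_0,x\rangle)$, so some homomorphism $\langle P_0,x\rangle\to\R$ vanishes on $P_0$ and is positive at $x$. Hence the monoid generated by $P$ and $x$ does not contain $x^{-1}$. A weak order on $\langle g,x\rangle$ for this monoid has $x\succ1$, while $xg^i\sim g^i$ for all $i\geq1$. This contradicts Lemma~\ref{lem:tail}.

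So $\log x$ lies in the subalgebra $\fm$ generated by $\log x_1,\dots,\log x_k$, for some $k$. Then $g\fm\subseteq\fm$, and equality holds by dimension. Finitely many such subalgebras generate a finite-dimensional invariant subalgebra, which settles the case $r=1$.

For $r>1$, choose a finite-dimensional $g_r$-invariant subalgebra $\fm$ containing the given set and all $\log[g_r,g_j]$. Let $\fp$ be the smallest subalgebra containing $\fm$ that is invariant under $g_1,\dots,g_{r-1}$. It is finite-dimensional by induction. It is also invariant under $g_rg_jg_r^{-1}=[g_r,g_j]g_j$ for $j<r$. Thus $g_r^{-1}\fp$ contains $\fm$ and is invariant under these $g_j$. So $\fp\subseteq g_r^{-1}\fp$, with equality by dimension.

Finally, an $F$-invariant subalgebra containing all $\log[g_i,g_j]$ contains $\Lie(F')$.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $G$ be elementary amenable and satisfy \textup{(ii)}. Then its elements of finite order form a subgroup $T$, and $(G/T)'$ is locally nilpotent.
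\end{lemma}

\begin{proof}
The conclusion holds for a group exactly when it holds for all its finitely generated subgroups. The elementary amenable groups form the smallest class that contains the trivial group and is closed under directed unions and under extensions with finite or infinite cyclic quotient \citep{klm,osin}. By induction over this construction, we may assume that $G$ is finitely generated and has a normal subgroup $L$ satisfying the conclusion, with $G/L$ finite or infinite cyclic. Factoring out the torsion subgroup of $L$, we may assume that $L$ is torsion-free. Then $N=L'$ is locally nilpotent. Put $\fn=\Lie(N)$. \medskip

\noindent\textbf{Case 1: $G/L$ is finite.}

Here $L$ is finitely generated, so $N$ has finite rank by Lemma~\ref{lem:finite}. The group $G/N$ has a normal free abelian subgroup of finite rank and finite index. Each element acts on it with finite order, hence trivially by Lemma~\ref{lem:S1}. By Schur's theorem, a group whose center has finite index has finite commutator subgroup. So $G'/N$ is finite.

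Each element of $G'$ therefore acts with finite order, hence trivially, on every $\gamma_i\fn/\gamma_{i+1}\fn$. So $N$ lies in some finite term of the upper central series of $G'$, and this term has finite index. By Baer's theorem \citep[14.5.1]{robinson}, some term of the lower central series of $G'$ is finite. Thus the torsion elements of $G'$ form a subgroup. After factoring it out, $G'$ is torsion-free nilpotent of finite rank.

An element $g$ of finite order $m$ now centralizes $G'$, by Lemma~\ref{lem:S1}. Then $[g,h]^m=[g^m,h]=1$ for every $h$, so $g$ is central. The conclusion follows. \medskip

\noindent\textbf{Case 2: $G=L\rtimes\langle g\rangle$, with $g$ of infinite order.}

Now $G$ is torsion-free, and we must show that $G'$ is locally nilpotent. The group $L/N$ is a finitely generated $\Z[g^{\pm1}]$-module, and $G'/N=(g-1)(L/N)$. Apply Lemma~\ref{lem:finite} to $G/N$ modulo the torsion of $L/N$. It shows that $D=(L/N)\otimes\Q$ is finite-dimensional. Let $F\leq L$ be any finitely generated subgroup whose image spans $D$. It suffices to show that $F\cap G'$ is nilpotent.

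Put $F_1=\langle F,gFg^{-1}\rangle$ and $N_1=F_1\cap N$. By Lemma~\ref{lem:finite}, $F_1'$ has finite rank, and hence so has $N_1$. The same lemma gives finite-dimensional subalgebras $\Lie(N_1)\subseteq\fm\subseteq\fp$ of $\fn$, with $\fm$ invariant under $g$ and $\fp$ invariant under $F$. We claim that
\begin{equation}\label{eq:power}
\text{for $x\in F$ and $i\geq0$, some positive power of $g^ixg^{-i}$ lies in $F\,(N\cap\exp\fm)$.}
\end{equation}
This is clear for $i=0$. Since $F$ spans $D$, we have $(gxg^{-1})^m\in fN_1$ for some $f\in F$ and $m\geq1$. As $N_1$ is normal in $F_1$, it follows that $(gxg^{-1})^{mk}\in f^kN_1$ for all $k$. Conjugating by $g^i$ and applying \eqref{eq:power} to $f$ and $i$ proves it for $x$ and $i+1$.

Elements of $F\cap N$ act unipotently on $\fp$, and $F/(F\cap N)$ is abelian. So by Kolchin's theorem, $F$ is triangularizable over $\CC$ on $\fp$, and its diagonal characters are trivial on $F\cap N$. They induce a finite set $\Phi$ of $\Q$-linear maps $D\to\CC^\times\otimes\Q$. Let $\psi$ be a diagonal character of $F$ on $\Lie(F')$, and $\hat\psi$ the induced map on $D$.

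Fix $i\geq0$. For $x\in F$, the element $g^ixg^{-i}$ has the eigenvalue $\psi(x)$ on $g^i\Lie(F')\subseteq\fm$. By \eqref{eq:power}, $(g^ixg^{-i})^m=fn$ with $m\geq1$, $f\in F$ and $n\in N\cap\exp\fm$. Since $n$ acts trivially on the lower central factors of $\fp$, the elements $fn$ and $f$ have the same eigenvalues on $\fp$. So $\psi(x)^m$ is an eigenvalue of $f$ on $\fp$. It follows that each $d\in D$ satisfies $\hat\psi(d)=\phi(g^id)$ for some $\phi\in\Phi$. A rational vector space is not a finite union of proper subspaces, so $\hat\psi\circ g^{-i}\in\Phi$.

This holds for all $i\geq0$, so $\hat\psi\circ g^k=\hat\psi$ for some $k\geq1$. By Lemma~\ref{lem:S1}, $1+g+\dots+g^{k-1}$ is invertible on $D$. Hence $\hat\psi$ vanishes on $(g^k-1)D=(g-1)D$. For $x\in F\cap G'$, the number $\psi(x)$ is therefore a root of unity, and it equals $1$ by Lemma~\ref{lem:S1}. So $F\cap G'$ acts unipotently on $\Lie(F')$ and is abelian modulo $F'$. By Kolchin's theorem it is nilpotent.
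\end{proof}

\begin{proof}[Proof that \textup{(ii)} implies \textup{(iii)}]
Let $K\leq G$ be finitely generated. It has no nonabelian free subgroup by Lemma~\ref{lem:S1}, so it is elementary amenable by hypothesis. By Lemma~\ref{lem:structure}, its torsion elements form a normal subgroup $T$, and $(K/T)'$ is torsion-free and locally nilpotent. By Lemma~\ref{lem:finite}, $(K/T)'$ is nilpotent of finite rank. Lemmas~\ref{lem:S1} and~\ref{lem:S2} show that $K/T$ is admissible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Condition (R) is necessary by Theorem~\ref{thm:monoid}, so assume it. If $c$ has minimal rank, then $\ker(uc)=\ker c$ for all $u\in\M$. By (R), all elements of minimal rank thus have the same kernel $V_0$. For $a\in\M$, the map $ca$ also has minimal rank, so the preimage of $V_0$ under $a$ is $V_0$. Hence $a$ induces an invertible map $\pi(a)$ of $V/V_0$. If $\pi(a)=\pi(b)$, then $ca=cb$, so (P) holds with $k=1$. Now apply Theorems~\ref{thm:monoid} and~\ref{thm:group}.
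\end{proof}

\end{document}
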